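# The value of the sample covariance matrix in discriminant analysis for high-dimensional data

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Two $p$-variate normal populations with an unknown common covariance matrix are to be discriminated from training samples of equal size. We suppose that the degrees of freedom $n$ and the ratio $p/n$ tend to infinity, that the eigenvalues of the covariance matrix stay in a known compact subinterval of $(0,\infty)$, and that the squared distance between the means is of order $p/n$. The Euclidean distance rule, which ignores the sample covariance matrix, then has an exponentially small expected probability of misclassification (EPMC). We determine, up to a factor $1+o(1)$, the smallest EPMC among all rules invariant under rigid motions. It is an explicit constant multiple of the EPMC of the Euclidean rule. One invariant rule attains it for all parameter values if and only if $p/n^2$ has no limit point in $(0,\infty)$. When $p/n^2\to\infty$, such a rule must use the distance from the new observation to the affine hull of the training sample, and so it cannot be linear. For $p=o(n^2)$ we also give the factor lost by modified linear discriminant analysis.

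*Mathematics Subject Classification.* Primary 62H30; Secondary 62C20, 62E20.

*Key words and phrases.* expected probability of misclassification, invariant rule, shrinkage, asymptotic efficiency.

## 1. Introduction

Let $\Pi_1$ and $\Pi_2$ be the populations $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with all parameters unknown. A training sample of size $N/2$ is drawn from each, and a new vector $x$ is to be assigned to one of them. Let $\bar x_1,\bar x_2$ be the sample means and $S$ the pooled sample covariance matrix, with $n=N-2$ degrees of freedom. Put

$$\delta=\mu_1-\mu_2,\qquad d=\bar x_1-\bar x_2,\qquad y=x-\tfrac12(\bar x_1+\bar x_2),\qquad \tau=p/n .$$

A rule is a function $\phi\in[0,1]$ of the data, giving the probability of choosing $\Pi_1$. Its EPMC $e(\phi)$ is the average of its two error probabilities. The Euclidean distance rule chooses $\Pi_1$ when $d'y>0$, and we write $e_E$ for its EPMC.

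Modified linear discriminant analysis (MLDA), introduced by Xu et al. [14], replaces $S$ in Fisher's rule by the shrinkage estimator of Ledoit and Wolf [8]. For $p>n$, the version of Hyodo et al. [5] chooses $\Pi_1$ when

$$d'(I+\rho S)^{-1}y>0,\qquad \rho=\frac{\hat a_2-\hat a_1^2}{\tau\hat a_1(\hat a_1^2+\hat a_2/p)}, \tag{1}$$

where $\hat a_1=\operatorname{tr}S/p$, $\hat a_2=\operatorname{tr}\hat\Sigma_2/p$ and

$$\hat\Sigma_2=\frac{n^2}{(n-1)(n+2)}\Big(S^2-\frac{\operatorname{tr}S}{n}S\Big).$$

They studied this rule when $n\asymp p^\gamma$ with $1/2<\gamma<1$, $\Sigma$ is bounded and $\delta'\delta\asymp\tau$. They proved that its EPMC differs by $o(1)$ from $\Phi(\xi_0)$, where $\Phi$ is the standard normal distribution function and, for equal sample sizes,

$$\xi_0=-\tfrac12\,\delta'\delta\,\{\delta'\Sigma\delta+(4/N)\operatorname{tr}\Sigma^2\}^{-1/2}.$$

The shrinkage weight has disappeared from this formula, which serves equally for the Euclidean rule. Moreover, $\Phi(\xi_0)$ is exponentially small in $\tau$, so rules have to be compared by ratios of their errors. We therefore ask: *by what factor can the use of $S$ reduce the EPMC, and can this factor be achieved without knowing the parameters?*

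We work under the following conditions, in which $0<l<L$ are known constants:

- B1: $n\to\infty$ and $\tau\to\infty$.
- B2: $lI\le\Sigma\le LI$.
- B3: $0<\liminf\delta'\delta/\tau\le\limsup\delta'\delta/\tau<\infty$.

There is no upper restriction on $p$. A rule is *invariant* if it is unchanged when the same orthogonal transformation and translation are applied to all observations. Let $e_{\rm opt}$ be the infimum of the EPMC over invariant rules at the given parameter. The rules in this infimum may be nonlinear and may be tailored to that parameter. Define

$$a_j=\operatorname{tr}\Sigma^j/p,\qquad \Delta_j=\delta'\Sigma^j\delta/\tau,\qquad M_j=\Delta_j+4a_{j+1},$$

$$t^*=\frac1{a_2}\Big(\frac{M_2}{M_1}-\frac{\Delta_1}{\Delta_0}\Big),\qquad \omega=\frac{\Delta_0^2a_2}{8M_1}. \tag{2}$$

Our first result is that, under B1–B3,

$$e_{\rm opt}\sim e_E\exp(-\omega t^{*2}),$$

where $\sim$ means that the ratio tends to one. This value is attained by the rule $d'(I-t^*S/\tau)y>0$.

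The only quantity in $t^*$ that is hard to estimate is $M_2$. When $p=o(n^2)$, the training sample estimates it. When $n^2=o(p)$, the length of $y$ estimates it, although only for those rare $y$ that lie near the decision boundary. These are the $y$ that determine the EPMC. Our second result is that the gap between the two methods cannot be closed: when $p\asymp n^2$, no invariant rule attains $e_{\rm opt}$ for all parameters.

Das Gupta [3] proved optimality properties of classification rules for known $\Sigma$. Kubokawa et al. [7] and Watanabe et al. [13] gave approximations with additive error for the EPMC of ridge-type and Euclidean rules. When $p/n$ has a finite limit, Dobriban and Wager [4] and Wang and Jiang [12] obtained the limiting error of ridge rules, and Lolas [9] optimized over eigenvalue shrinkage for a random mean difference. For spiked covariance matrices and fixed $n$, Chang et al. [2] found that a negative ridge parameter can be the best one. To our knowledge, an exponentially small optimal EPMC for unknown $\Sigma$ has not previously been found up to a factor $1+o(1)$. We use exponential tilting in the manner of Bahadur and Ranga Rao [1], together with Le Cam's method of approximating likelihood ratios. Our first estimator of $M_2$ is akin to the moment estimators of Kong and Valiant [6].

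Section 2 describes the data when $x$ is near the decision boundary. Section 3 derives $e_{\rm opt}$, and Section 4 settles when it can be attained. Section 5 treats MLDA, and Section 6 contains concluding remarks. Two longer proofs are deferred to the Appendix.

## 2. Asymptotic results related to borderline observations

Put $c=4/N$ and $\kappa=1+1/N$. After a Helmert transformation of each sample, $nS=YY'$, where the $p\times n$ matrix $Y$ has independent $N_p(0,\Sigma)$ columns. The statistics $Y$, $d$, $y$ are independent, with

$$d\sim N_p(\delta,c\Sigma),\qquad y\sim N_p(\pm\delta/2,\kappa\Sigma).$$

Here and below, the upper sign refers to $\Pi_1$ and the lower sign to $\Pi_2$. We call the two joint laws $P_1$ and $P_2$. An invariant rule is a function of the Gram matrix $G$ of the columns of $(Y,d,y)$. Two functions of $G$ will be central:

$$U=d'y,\qquad V=d'Sy/\tau .$$

We write $Q[f]$ for expectation under a law $Q$, and $C$ for constants that may change from line to line. In proofs we pass to subsequences along which $a_1,a_2,a_3,\Delta_0,\Delta_1,\Delta_2$ converge, and we use the same symbols for the limits.

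Let $m(s)=P_1[e^{-sU}]$ and $K_s=I-c\kappa s^2\Sigma^2$. Integrating first over $y$ and then over $d$ gives, uniformly for bounded $s$,

$$\begin{aligned}\log m(s)&=-\tfrac12\log\det K_s+\tfrac12\delta'K_s^{-1}\{(\kappa+c/4)s^2\Sigma-sI\}\delta\\&=\tau\{-s\Delta_0/2+s^2M_1/2+O(1/n)\}.\end{aligned}\tag{3}$$

Let $\theta$ minimize the convex function $m$. Then $\theta-\Delta_0/(2M_1)\to0$. Set

$$e_0=\frac{m(\theta)}{\theta\sqrt{2\pi\tau M_1}},\qquad v=M_1a_2 .$$

We have $e_0\ge e^{-C\tau}$ and $\theta^2v/2-\omega\to0$.

Define probability laws by $dQ_1=e^{-\theta U}dP_1/m(\theta)$ and $dQ_2=e^{\theta U}dP_2/m(\theta)$. The map $y\mapsto-y$ carries $Q_1$ to $Q_2$, and $Q_1[U]=0$ by the choice of $\theta$. Under $Q_1$, the matrix $Y$ keeps its law and remains independent of $(d,y)$, while

$$\begin{gathered}d\sim N_p(\tilde\delta,\tilde\Sigma),\qquad y\mid d\sim N_p(\delta/2-\kappa\theta\Sigma d,\ \kappa\Sigma),\\ \tilde\delta=K_\theta^{-1}(I-c\theta\Sigma/2)\delta,\qquad \tilde\Sigma=cK_\theta^{-1}\Sigma .\end{gathered}\tag{4}$$

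Let $Q_i^u$ denote $Q_i$ conditioned on $U=u$. Under $Q_i^u$ and given $d$,

$$y=\pm h+\frac{u}{d'\Sigma d}\Sigma d+\eta,\qquad h=\frac12\Big(\delta-\frac{d'\delta}{d'\Sigma d}\Sigma d\Big),\tag{5}$$

where $\eta$ is a centred normal vector in $d^\perp$ with covariance matrix $\kappa(\Sigma-\Sigma dd'\Sigma/d'\Sigma d)$. On $d^\perp$, the inverse of this matrix is the compression of $(\kappa\Sigma)^{-1}$. Its eigenvalues there thus lie in $[l,\kappa L]$.

**Lemma 1.** *Assume* B1–B3 *and fix $u$.*

(i) *The density $q$ of $U$ under $Q_1$ satisfies $\sup q\le C\tau^{-1/2}$ and $\sqrt{2\pi\tau M_1}\,q(u)\to1$. Under both $Q_1^u$ and $Q_2^u$, the law of $d$ is within $o(1)$ of $N_p(\tilde\delta,\tilde\Sigma)$ in total variation.*

(ii) *Under $Q_1^u$, $V$ converges in distribution to $N(-\theta vt^*,v)$.*

PROOF. By (4), the forms $d'\Sigma^jd$ and $d'\Sigma^j\delta$ have variances $O(\tau/n)$ under $Q_1$, and

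$$d'\Sigma^jd/\tau\to M_j,\qquad d'\Sigma^j\delta/\tau\to\Delta_j\qquad(j=0,1,2)\tag{6}$$

in probability. Given $d$, the variable $U$ is normal with variance $\kappa d'\Sigma d$ and mean $d'\delta/2-\kappa\theta d'\Sigma d$. This mean has expectation zero, so it is $O_P(\sqrt{\tau/n})$. Hence the conditional density satisfies $\sqrt{2\pi\tau M_1}\,q(u\mid d)\to1$ in probability.

Since $d'd$ is stochastically larger than $cl\chi^2_p$, we have $Q_1[\tau/d'\Sigma d]\le C$. This bounds $q$ and shows that the convergence also holds in $L^1$. Bayes' formula, applied at $u$ and $-u$, completes the proof of (i).

By (5) and (6), under $Q_i^u$,

$$d'\Sigma y/\tau\to\pm(\Delta_1/2-\theta M_2)=\mp\theta vt^*,\qquad y'\Sigma y/p\to a_2\tag{7}$$

in probability. Given $(d,y)$, the variable $pV$ is a sum of $n$ independent products of two jointly normal variables. Therefore

$$E[e^{sV}\mid d,y]=\Big\{\Big(1-\frac{s\,d'\Sigma y}{p}\Big)^2-\frac{s^2\,d'\Sigma d\;y'\Sigma y}{p^2}\Big\}^{-n/2}\tag{8}$$

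whenever $|s|(d'\Sigma d\;y'\Sigma y)^{1/2}<p/2$. Under $Q_1^u$ the right side tends in probability to $\exp(-s\theta vt^*+s^2v/2)$, which proves (ii). □

The next lemma is the key step. It says that, once $U$ is given, all the information in $G$ about the origin of $x$ is asymptotically carried by $V$. Its proof is in the Appendix.

**Lemma 2.** *Assume* B1–B3 *and fix $u$ and $K$. Uniformly over functions $f$ of $G$ with $0\le f\le1_{\{|V|\le K\}}$,*

$$Q_2^u[f]=Q_1^u[f\,e^{2\theta t^*V}]+o(1).$$

## 3. The smallest EPMC

We begin with rules that move the threshold of $U$ by a statistic $B$.

**Lemma 3.** *Assume* B1–B3. *Let $t$ be a bounded sequence of constants, and let $B$ be a statistic that changes sign with $y$. Suppose that*

(a) *$B-tV\to0$ in $Q_1^u$-probability for each $u$;*

(b) *there are events $\mathcal E$ such that $P_1(\mathcal E^c)=o(e_0)$ and $Q_1^u(\mathcal E,\ B\ge u)\le Ce^{-2\theta u}$ for all $u>0$.*

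*Then the rule $U>B$ has EPMC*

$$(1+o(1))\,e_0\exp[\omega\{(t-t^*)^2-t^{*2}\}].$$

*Condition* (b) *holds whenever $|B|\le C|V|$.*

PROOF. By symmetry, the two error probabilities are $P_1(U\le B)$ and $P_1(U<B)$. The same argument applies to both. We have

$$\frac{P_1(U\le B)}{e_0}=\theta\int\sqrt{2\pi\tau M_1}\,q(u)\,e^{\theta u}\,Q_1^u(B\ge u)\,du .$$

By (b), the range $u>K$ contributes at most $Ce^{-\theta K}+o(1)$. On $u\le K$ we use Lemma 1, (a) and dominated convergence, and then let $K\to\infty$. With $V_0\sim N(-\theta vt^*,v)$, the limit is

$$\theta\int e^{\theta u}\Pr(tV_0\ge u)\,du=E[e^{\theta tV_0}]=\exp\{\omega(t^2-2tt^*)\}.$$

For the last assertion, take

$$\mathcal E=\{d'd\le C_1\tau,\ y'y\le C_1p,\ |d'\Sigma y|\le C_2\tau\}.$$

For large $C_1$, each of the first two inequalities fails with $P_1$-probability at most $e^{-p}$. Given a $d$ that satisfies the first, $d'\Sigma y$ is normal with mean and variance $O(\tau)$. Since $e_0\ge e^{-C\tau}$, a large $C_2$ gives $P_1(\mathcal E^c)=o(e_0)$. On $\mathcal E$, the right side of (8) is bounded for each fixed $s$. Markov's inequality now gives (b). □

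Let $\phi^*$ be the invariant rule $U>t^*V$. Lemma 3 gives $e_E\sim e_0$ and $e(\phi^*)\sim e_0e^{-\omega t^{*2}}$.

We turn to the lower bound. For any invariant rule,

$$e(\phi)=\frac{m(\theta)}2\int\big\{q(u)e^{\theta u}Q_1^u[1-\phi]+q(-u)e^{-\theta u}Q_2^u[\phi]\big\}\,du .$$

Discard the part where $|u|>K$ or $|V|>K$, and apply Lemmas 1 and 2. With $Z=\theta(u-t^*V)$ we have the identity

$$e^{\theta u}(1-\phi)+e^{-\theta u+2\theta t^*V}\phi=e^{\theta t^*V}\{e^{-|Z|}+2|\phi-\phi^*|\sinh|Z|\}.$$

Bounded convergence therefore gives, for every sequence of invariant rules,

$$\frac{e(\phi)}{e_0}\ge\frac\theta2\int_{-K}^KQ_1^u\Big[1_{\{|V|\le K\}}e^{\theta t^*V}\{e^{-|Z|}+2|\phi-\phi^*|\sinh|Z|\}\Big]du-o(1).\tag{9}$$

Let $p\to\infty$ and then $K\to\infty$. The contribution of $e^{-|Z|}$ tends to $E[e^{\theta t^*V_0}]=e^{-\omega t^{*2}}$, and the other contribution is nonnegative. Thus $\phi^*$ is asymptotically optimal.

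Finally, (3) gives $\log m(\theta)=-\xi_0^2/2+O(p/n^2)$, and $\theta\sqrt{\tau M_1}\sim|\xi_0|$. Combining these facts with Mills' ratio, we obtain the following theorem.

**THEOREM 1.** *Under* B1–B3,

$$e_{\rm opt}\sim e(\phi^*)\sim e_E\exp(-\omega t^{*2}),\qquad e_E\sim e_0 .$$

*If in addition $p=o(n^2)$, then $e_{\rm opt}\sim\Phi(\xi_0)\exp(-\omega t^{*2})$.*

The quantity $e_{\rm opt}$ is also the minimax EPMC of *all* rules over the rigid motions of the given pair of populations. This is the usual Hunt–Stein argument. Average an arbitrary rule over Haar orthogonal matrices and $N_p(0,s^2I)$ translations. Centring the data at the grand training mean $\bar x$ makes the averaged rule invariant and changes it by at most $|\bar x|/s$. Now let $s\to\infty$.

The second term of (9) also shows that the optimal rule is essentially unique. Suppose that $e(\phi)\sim e_{\rm opt}$, and let $I\times J$ be a compact rectangle that does not meet the limiting line $U=t^*V$. On this rectangle, the coefficient of $|\phi-\phi^*|$ is bounded below independently of $K$. Hence

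$$\sqrt\tau\,Q_1\big[\,|\phi-\phi^*|\,1_{\{(U,V)\in I\times J\}}\big]\to0.\tag{10}$$

## 4. Efficient rules

Fix a sequence of pairs $(p,n)$ satisfying B1. We call a sequence of invariant rules *efficient* if $e(\phi)/e_{\rm opt}\to1$ for every sequence of parameters satisfying B2 and B3.

A *span rule* is an invariant rule that does not involve the entry $y'y$ of $G$. Equivalently, it depends on $x$ only through the projection of $x$ on the affine hull of the training sample. Every invariant rule that divides the space of $x$ by a hyperplane is a span rule, because the hyperplane must be preserved by the motions fixing that hull. This covers all ridge and eigenvalue shrinkage rules tuned invariantly from the training sample.

To estimate $t^*$, put

$$\hat\Delta_0=d'd/\tau-4\hat a_1,\qquad\hat M_1=d'Sd/\tau,\qquad\hat\Delta_1=\hat M_1-4\hat a_2,\qquad\hat\theta=\hat\Delta_0/(2\hat M_1),$$

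$$\hat M_2=\begin{cases}d'\hat\Sigma_2d/\tau,&p\le n^2,\\[4pt] \hat\theta^{-2}\Big(\dfrac{y'y-\kappa\operatorname{tr}S}{\tau}-\dfrac{\hat\Delta_0}4+\hat\theta\hat\Delta_1\Big),&p>n^2.\end{cases}$$

Substitute these statistics and $\hat a_2$ into the formula (2) for $t^*$, and truncate the result to $[-L/l^2,L/l^2]$. This interval contains $t^*$, since $M_2/M_1$ and $\Delta_1/\Delta_0$ lie in $[l,L]$. Call the estimator $\hat t$, and define the rule

$$\hat\phi:\qquad d'(I-\hat tS/\tau)\,y>0\ \Rightarrow\ x\in\Pi_1 .$$

**Lemma 4.** *Assume* B1–B3, *and suppose that $p/n^2\to0$ or $p/n^2\to\infty$. Then $\hat t-t^*\to0$ in $Q_1^u$-probability for each $u$.*

PROOF. The estimators $\hat a_1$ and $\hat a_2$ are unbiased, with variances $O(1/(np))$ and $O(1/(np)+1/n^2)$; see Srivastava [11] and [5, (4)]. Also $d'Sd/d'\Sigma d\sim\chi_n^2/n$. By Lemma 1(i) and (6), the statistics $\hat\Delta_0,\hat M_1,\hat\Delta_1,\hat\theta$ are consistent. It remains to treat $\hat M_2$.

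Suppose $p/n^2\to0$. Let $S_1,S_2$ be the covariance estimators formed from two halves of the columns of $Y$. Average $S_1S_2$ over the maps $Y\mapsto YO$, with $O$ a Haar orthogonal matrix. The result is a multiple of $S^2-(\operatorname{tr}S/n)S$, and by unbiasedness for $\Sigma^2$ it equals $\hat\Sigma_2$. Write

$$S_1S_2-\Sigma^2=(S_1-\Sigma)S_2+\Sigma(S_2-\Sigma).$$

For fixed vectors $f,g$ we have $\operatorname{Var}(f'S_ig)\le C|f|^2|g|^2/n$ and $E|S_if|^2\le C\tau|f|^2$. Jensen's inequality therefore gives

$$E[(d'\hat\Sigma_2d-d'\Sigma^2d)^2\mid d]\le C|d|^4p/n^2,$$

and consistency follows from (6).

Suppose $p/n^2\to\infty$. By (5), $y'y=h'h+\kappa\operatorname{tr}\Sigma+O_P(\sqrt p)$ under $Q_1^u$. Moreover, $\operatorname{tr}S=\operatorname{tr}\Sigma+O_P(\sqrt\tau)$ and $\sqrt p/\tau\to0$. Thus

$$\frac{y'y-\kappa\operatorname{tr}S}{\tau}=\frac{h'h}{\tau}+o_P(1)\to\frac{\Delta_0}4-\theta\Delta_1+\theta^2M_2,$$

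which is again the required consistency. □

The conditioning is essential in the second case. Under $P_1$, the same ratio tends to $\Delta_0/4$ and says nothing about $M_2$.

For the converse we need two parameter values that call for different rules but are hard to tell apart, even from a borderline observation. They are constructed in the Appendix.

**Lemma 5.** *Assume* B1 *and $n^2\le C_0p$. For each $\varepsilon\in(0,1/2)$ there are two parameter sequences satisfying* B2 *and* B3, *marked $(0)$ and $(1)$, with the following properties.*

(i) *The first does not depend on $\varepsilon$. Moreover, $t^{*(0)}\to0$ and $t^{*(1)}\to t_\varepsilon>0$.*

(ii) *Let $I$ be a bounded interval and $f$ a function of $G$ with $0\le f\le1_{\{U\in I\}}$. If $p\le C_0n^2$, or if $f$ does not involve $y'y$, then*

$$\sqrt\tau\,\big|Q_1^{(0)}[f]-Q_1^{(1)}[f]\big|\le(C\varepsilon+o(1))\,|I|,$$

*where $C$ depends only on $l,L,C_0$.*

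**THEOREM 2.** *Let $(p,n)$ satisfy* B1.

(i) *An efficient sequence of invariant rules exists if and only if $p/n^2$ has no limit point in $(0,\infty)$. In that case $\hat\phi$ is efficient.*

(ii) *An efficient sequence of span rules exists if and only if $p/n^2\to0$.*

PROOF. Suppose that $p/n^2$ has no limit point in $(0,\infty)$. Every subsequence then has a further subsequence to which Lemma 4 applies. Lemma 3 with $B=\hat tV$, together with Theorem 1, shows that $\hat\phi$ is efficient. If $p/n^2\to0$, then $\hat\phi$ is eventually a span rule. This proves sufficiency in both parts.

For necessity, suppose that $\phi$ is efficient and the stated condition fails. Along a subsequence we have $n^2\le C_0p$, and either $p\le C_0n^2$ or $\phi$ is a span rule. Take the parameters of Lemma 5, and put

$$I=[t_\varepsilon/3,\,2t_\varepsilon/3],\qquad J=[1,2],\qquad f=\phi\,1_{\{(U,V)\in I\times J\}}.$$

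On $I\times J$, the rule $\phi^*$ eventually equals $1$ for parameter $(0)$ and $0$ for parameter $(1)$. By (10) and Lemma 1,

$$\sqrt\tau\,Q_1^{(1)}[f]\to0,\qquad\sqrt\tau\,Q_1^{(0)}[f]\to c_0|I|,\qquad c_0=\frac{\Pr\{N(0,v)\in J\}}{\sqrt{2\pi M_1}} .$$

Here $v$ and $M_1$ are the limits for parameter $(0)$, so $c_0>0$ does not depend on $\varepsilon$. For $\varepsilon<c_0/C$ this contradicts Lemma 5(ii). □

Thus, when $n\asymp p^\gamma$ with $0<\gamma<1$, a linear rule is efficient for $\gamma>1/2$, which is the range studied in [5]. No invariant rule is efficient for $\gamma=1/2$. Efficient rules exist again for $\gamma<1/2$, but none of them is linear.

## 5. Comparison with MLDA

Let $e_M$ be the EPMC of the rule (1), and put

$$t_M=\frac1{a_2}\Big(\frac{a_2}{a_1}-a_1\Big).$$

**THEOREM 3.** *Under* B1–B3 *and $p=o(n^2)$,*

$$e_M\sim e_{\rm opt}\exp\{\omega(t_M-t^*)^2\}.$$

PROOF. MLDA is the rule $U>B$ with $B=d'\Psi y$ and $\Psi=I-(I+\rho S)^{-1}$. Let $\mathcal E$ be the event on which

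$$\|Y'Y-pa_1I\|\le C\sqrt{np},\qquad \tau/C\le d'd\le C\tau,$$

$$|Y'd|^2+|Y'\delta|^2+|Y'\Sigma d|^2\le Cp,\qquad\hat a_2\ge1/C .$$

For large $C$, each condition fails with $P_1$-probability $O(e^{-n})$. For the first, apply Bernstein's inequality to $|Yz|^2$ on a $1/4$-net of the unit sphere in $\mathbb R^n$. The next two follow from chi-square tail bounds. For the last, note that

$$p(n-1)(n+2)\hat a_2=\|Y'Y-(\operatorname{tr}S)I\|_F^2\ge\|Y_a'Y_b\|_F^2,$$

where $Y_a$ and $Y_b$ consist of the first $k=\lfloor n/2\rfloor$ and the remaining columns of $Y$. Given $Y_a$, the right side is stochastically larger than $l\,\lambda_{\min}(Y_a'Y_a)\chi^2_{k(n-k)}$. Since $\tau=o(n)$, we conclude that $P_1(\mathcal E^c)=o(e_0)$. By Lemma 1, also $Q_1^u(\mathcal E)\to1$.

Let $P$ be the projection on the column space of $Y$. On $\mathcal E$, the nonzero eigenvalues of $S$ are $\tau a_1(1+o(1))$, and $\hat a_2$ is bounded above and below. Hence, in operator norm,

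$$S/\tau=a_1P+o(1),\qquad\Psi=(1-\hat a_1^2/\hat a_2)P+o(1).$$

On $\mathcal E$, the vectors $Pd$, $Ph$ and $P\Sigma d$ are also bounded. Let $F=PFP$ be a function of $Y$. By (5), given $(Y,d)$ in $\mathcal E$ and $U=u$, the variable $d'Fy$ is normal. Its mean is at most $C\|F\|(1+|u|/\tau)$ in absolute value, and its variance is at most $C\|F\|^2$.

The choice $F=\Psi$ gives condition (b) of Lemma 3. The choice $F=\Psi-t_MS/\tau$ gives condition (a) with $t=t_M$. Lemma 3 and Theorem 1 complete the proof. □

Suppose that $\delta$ is in generic position, in the sense that $\Delta_j=\Delta_0a_j$ for $j=1,2$. Then

$$t^*-t_M=\frac{4(a_1a_3-a_2^2)}{a_1a_2M_1}\ge0 .$$

So MLDA gives $S$ too little weight, unless the limiting spectrum is a single point.

Suppose instead that $\delta$ lies at the top of the spectrum. Then $t^*\le0$, and MLDA is strictly worse than the Euclidean rule whenever $a_2>a_1^2$ in the limit. This is the limiting situation for the design used in [5, Section 5].

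Table 1 evaluates the limits for $\Sigma=(0.5^{|i-j|})$, where $a_1=1$, $a_2=5/3$, $a_3=11/3$ and $t_M=0.4$. "Top" and "bottom" mean $\Delta_j=3^j\Delta_0$ and $\Delta_j=3^{-j}\Delta_0$. The entries are computed from Theorems 1 and 3 and are not simulation results.

Table 1. Limiting ratios to the EPMC of the Euclidean rule when $p=o(n^2)$

| $\Delta_0$ | position of $\delta$ | $t^*$ | $e_M/e_E$ | $e_{\rm opt}/e_E$ |
|---|---|---|---|---|
| 4 | top | −0.171 | 1.054 | 0.995 |
| 4 | generic | 0.600 | 0.905 | 0.894 |
| 4 | bottom | 0.933 | 0.783 | 0.696 |
| 16 | top | −0.059 | 1.224 | 0.997 |
| 16 | generic | 0.494 | 0.575 | 0.563 |
| 16 | bottom | 0.622 | 0.223 | 0.179 |

## 6. Conclusions

Under B1–B3 and equal sample sizes, the best invariant use of the data lowers the EPMC of the Euclidean rule by exactly the factor $\exp(-\omega t^{*2})$, asymptotically. The rule $\hat\phi$ achieves this factor when $p/n^2\to0$ and when $p/n^2\to\infty$. In the second case, the length of the new observation is indispensable for tuning. When $p\asymp n^2$, every invariant rule loses a constant factor at some parameter.

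We have not determined the smallest possible loss on this critical scale. Unequal sample sizes and separations $\delta'\delta$ of larger order than $p/n$ also remain to be studied.

## Appendix

The proofs of Lemmas 2 and 5 rest on two facts about Wishart matrices.

**Lemma A.1.** *Let $W\sim W_r(k,\Gamma)$, where $\Gamma\ge\gamma I$ with $\gamma>0$, and $k\ge4r+12$. For every symmetric matrix $H$, the total variation distance between the laws of $W$ and $W+H$ is at most $\|H\|_F/(\gamma\sqrt k)$.*

PROOF. After replacing $H$ by $\Gamma^{-1/2}H\Gamma^{-1/2}$, we may take $\Gamma=I$. The Wishart density, extended by zero, is continuously differentiable on the symmetric matrices. The distance is therefore at most $E|\ell|$, where

$$\ell=\tfrac12(k-r-1)\operatorname{tr}W^{-1}H-\tfrac12\operatorname{tr}H$$

is the logarithmic derivative of the density in the direction $H$. The inverse Wishart moments (von Rosen [10]) are $EW^{-1}=I/(k-r-1)$ and

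$$\operatorname{Var}(\operatorname{tr}W^{-1}H)=\frac{2(\operatorname{tr}H)^2+2(k-r-1)\operatorname{tr}H^2}{(k-r)(k-r-1)^2(k-r-3)} .$$

As $(\operatorname{tr}H)^2\le r\|H\|_F^2$, we get

$$E\ell^2\le\frac{(k-1)\|H\|_F^2}{2(k-r)(k-r-3)}\le\frac{\|H\|_F^2}{k}.\qquad\square$$

**Lemma A.2.** *Let $X$ be a $p\times r$ matrix with independent $N_p(0,\Gamma)$ columns, where $\Gamma\ge lI$. Let $\mathcal V$ be a fixed subspace of dimension at most $k<p-r$. Then $X$ can be realized as $X^0+X^1$, where the columns of $X^1$ are orthogonal to $\mathcal V$ and to those of $X^0$, and where*

$$X^{1\prime}X^1\sim W_r(p-k-r,\,lI)$$

*is independent of $X^0$. If $r=1$, then $|X^1|$ is independent of $(X^0,X^1/|X^1|)$.*

PROOF. Write $X=\sqrt l\,Z+X^2$, where $Z$ is standard normal and independent of $X^2$. Choose, measurably in $X^2$, a subspace of dimension $p-k-r$ orthogonal to $\mathcal V$ and to the columns of $X^2$. Let $X^1$ be the projection of $\sqrt l\,Z$ on this subspace. The assertions follow by conditioning on $X^2$. □

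**PROOF OF LEMMA 2.** By Lemma 1(i), we may use the same vector $d\sim N_p(\tilde\delta,\tilde\Sigma)$ under both laws.

*Step 1: coupling the new observations.* Given $d$, apply Lemma A.2 to $\eta$ inside $d^\perp$, with $\mathcal V$ spanned by $h$ and the projection of $\Sigma d$. This gives $\eta=\eta^0+Rz$, where $|z|=1$ and $R^2\sim l\chi^2_{p-4}$ is independent of $(\eta^0,z)$. Put

$$y_i=\pm h+\frac u{d'\Sigma d}\Sigma d+\eta^0+R_iz\qquad(i=1,2),$$

where $R_1=R$, and where $R_2$ has the same law as $R$ given $(d,\eta^0,z)$. Then $y_1$ and $y_2$ have the two laws in (5), and $d'y_1=d'y_2=u$. Moreover,

$$|y_1|^2-|y_2|^2=R_1^2-R_2^2+4h'\Big(\eta^0+\frac{u}{d'\Sigma d}\Sigma d\Big).$$

The last term does not involve $R$. It is $O_P(\sqrt\tau)$, because $h'\eta^0=h'\eta$. Since $\tau/p\to0$, Lemma A.1 with $r=1$ lets us couple $R_1$ and $R_2$ so that $|y_1|=|y_2|$ with probability tending to one. Then $R_1-R_2=O_P(n^{-1/2})$, and consequently

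$$|y_1-y_2-2h|=O_P(n^{-1/2}),\qquad y_1'\Sigma y_1-y_2'\Sigma y_2=O_P(\sqrt\tau).$$

Write $y_i=\beta_id+\sigma_ik_i$, with $k_i'\Sigma d=0$, $k_i'\Sigma k_i=1$ and $\sigma_i>0$. By (6), (7) and the last display,

$$\beta_i\to\mp\theta a_2t^*,\qquad\sigma_i^2/p\to a_2,\qquad\sigma_1^2/\sigma_2^2=1+O_P(1/n),\qquad|k_1-k_2|=O_P(n^{-1/2}).\tag{11}$$

*Step 2: transforming the residuals.* Condition on $(d,y_1,y_2)$. Let $O$ be the plane rotation taking $\Sigma^{1/2}k_2$ to $\Sigma^{1/2}k_1$. It fixes $\Sigma^{1/2}d$. The matrix $Y_1=\Sigma^{1/2}O\Sigma^{-1/2}Y$ has the same law as $Y$, and it satisfies $Y_1'd=Y'd$ and $Y_1'k_1=Y'k_2$. Define

$$Y_2=Y_1+\sigma_1^{-1}\Sigma k_1\{(\beta_2-\beta_1)d+(\sigma_2-\sigma_1)k_2\}'Y .$$

Then $Y_2'd=Y'd$ and $Y_2'y_1=Y'y_2$. Also $Y_2=TY$, where $T-I$ has rank at most three and, by (11), norm $O_P(n^{-1/2})$.

On the event $|y_1|=|y_2|$, the Gram matrices of $(Y_2,d,y_1)$ and $(Y,d,y_2)$ therefore differ only in their leading $n\times n$ blocks. The difference is $H=Y'(T'T-I)Y$.

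Let $\mathcal V$ be spanned by $d$, $y_2$ and the range of $T'T-I$, so that $\dim\mathcal V\le8$. The projection of $Y$ on $\mathcal V$ has squared Frobenius norm $O_P(n)$. Hence $\|H\|_F=O_P(\sqrt n)$.

Apply Lemma A.2 to $Y$ and $\mathcal V$. The statistics $Y'd$, $Y'y_2$ and $H$ are functions of $Y^0$, and $Y'Y=Y^{0\prime}Y^0+W$ with $W\sim W_n(p-n-8,lI)$ independent of $Y^0$. By Lemma A.1, the laws of the two Gram matrices differ in total variation by at most

$$E\min(1,C\|H\|_F/\sqrt p)+o(1)=o(1).$$

Thus, uniformly in $f$,

$$Q_2^u[f]=E[f(Y_2,d,y_1)]+o(1).\tag{12}$$

*Step 3: the likelihood ratio.* The matrix $Y_1$ splits into three independent parts: $Y_1'd$, $Y_1'k_1$, and its residual after regression on these two. Passing to $Y_2$ changes only the second part. Put $\zeta=Y'd$, and let $\varphi(\cdot;\mu,\sigma^2)$ be the $N_n(\mu,\sigma^2I)$ density. The density of the law of $Y_2$ with respect to that of $Y$ is then

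$$\Lambda=\frac{\varphi(Y'y_1;\beta_2\zeta,\sigma_2^2)}{\varphi(Y'y_1;\beta_1\zeta,\sigma_1^2)},$$

and the right side of (12) equals $E[f(Y,d,y_1)\Lambda]+o(1)$.

We have $|\zeta|^2/p\to M_1$ and $|Y'y_1-\beta_2\zeta|^2/\sigma_1^2=n+O_P(\sqrt n)$. By (11), replacing $\sigma_2$ with $\sigma_1$ thus changes $\log\Lambda$ by $o_P(1)$. Since $\zeta'Y'y_1=pV$,

$$\log\Lambda=\frac{(\beta_2-\beta_1)pV}{\sigma_1^2}-\frac{(\beta_2^2-\beta_1^2)|\zeta|^2}{2\sigma_1^2}+o_P(1)=2\theta t^*V+o_P(1).$$

By Lemma 1(ii), the limit in distribution of $\Lambda$ has mean one. As $E\Lambda=1$, the sequence $\Lambda$ is uniformly integrable. Therefore

$$E\big[\,|\Lambda-e^{2\theta t^*V}|\,1_{\{|V|\le K\}}\big]\to0,$$

which proves the lemma. □

**PROOF OF LEMMA 5.** Put $\lambda=(l+L)/2$, $\Sigma=\operatorname{diag}(l,L,\lambda,\dots,\lambda)$ and $\theta=1/(4\lambda)$. We choose $\tilde\delta$ first and recover $\delta$ from (4). Under the law (4), $y$ has mean $\psi(\Sigma)\tilde\delta$, where

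$$\psi(x)=\frac{1-c\kappa\theta^2x^2}{2-c\theta x}-\kappa\theta x=\frac12-\theta x+O(1/n).$$

The chosen $\theta$ minimizes $m$ exactly when $U$ has mean zero under this law, that is, when

$$\tilde\delta'\psi(\Sigma)\tilde\delta=\kappa\theta\operatorname{tr}\Sigma\tilde\Sigma .\tag{13}$$

Define $s>0$ and $w$ by

$$s^2\psi(\lambda)=\kappa\theta\operatorname{tr}\Sigma\tilde\Sigma,\qquad w\psi(l)+(1-w)\psi(L)=\psi(\lambda).$$

Then $s^2\sim4\lambda\tau$ and $w=1/2+O(1/n)$. Take

$$\tilde\delta^{(0)}=s(0,0,1,0,\dots,0)',\qquad\tilde\delta^{(1)}=s\big(\varepsilon\sqrt w,\ \varepsilon\sqrt{1-w},\ \sqrt{1-\varepsilon^2},\ 0,\dots,0\big)'.$$

Both vectors satisfy (13), and they have the same length. Their values of $\tilde\delta'\Sigma\tilde\delta$ have ratio $1+O(1/n)$.

For both parameters, $a_j\to\lambda^j$, $\Delta_0\to4\lambda$ and $\Delta_1\to4\lambda^2$. The limits of $\Delta_2$ are $4\lambda^3$ and $4\lambda^3+\lambda\varepsilon^2(L-l)^2$. This proves (i), with $t_\varepsilon=\varepsilon^2(L-l)^2/(8\lambda^3)$.

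For (ii), consider the matrix $(Y,c^{-1/2}d,y)$, whose rows are independent under $Q_1$. Rows $4,\dots,p$ have one common centred normal law, which is the same for both parameters. Its covariance matrix is at least $(\lambda/2)I$ for large $n$. The Gram matrix is thus

$$D^{(j)}+W+\widetilde W\qquad(j=0,1),$$

where the three terms are independent. Here $D^{(j)}$ comes from the first three rows, and the Wishart matrices $W$ and $\widetilde W$ come from two halves of the other rows.

We couple the first three rows as follows, restricting all vectors and matrices to these coordinates. The centred parts of $(c^{-1/2}d,y)$ have a bounded covariance matrix that does not depend on $j$, and we take them to be equal. We put $Y^{(1)}=\Sigma^{1/2}O\Sigma^{-1/2}Y^{(0)}$, where the plane rotation $O$ takes the direction of $\Sigma^{1/2}\tilde\delta^{(0)}$ to that of $\Sigma^{1/2}\tilde\delta^{(1)}$. Then

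$$\|O-I\|\le C\varepsilon,\qquad|\tilde\delta^{(1)}-\tilde\delta^{(0)}|\le C\varepsilon\sqrt\tau,\qquad Y^{(1)\prime}\tilde\delta^{(1)}=(1+O(1/n))\,Y^{(0)\prime}\tilde\delta^{(0)} .$$

The deterministic terms cancel in the $(d,d)$ entry of $D^{(1)}-D^{(0)}$ because the lengths agree, and in the $(d,y)$ entry because of (13). The expected Frobenius norms of the blocks are therefore at most $C$ times the following quantities:

| $(Y,Y)$ | $(Y,d)$ | $(Y,y)$ | $(d,d)$ | $(d,y)$ | $(y,y)$ |
|---|---|---|---|---|---|
| $\varepsilon n$ | $\sqrt\tau+\varepsilon\sqrt n$ | $\varepsilon\sqrt p$ | $\varepsilon\sqrt p$ | $\varepsilon\sqrt p$ | $\varepsilon\tau$ |

By assumption, $n\le\sqrt{C_0p}$. If $p\le C_0n^2$, then also $\tau\le\sqrt{C_0p}$. If instead $f$ does not involve $y'y$, we may replace the $(y,y)$ entry of $D^{(1)}$ by that of $D^{(0)}$. In either case,

$$E\|D^{(1)}-D^{(0)}\|_F\le(C\varepsilon+o(1))\sqrt p .$$

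By Lemma A.1, the laws of $D^{(0)}+W$ and $D^{(1)}+W$ are within $C\varepsilon+o(1)$ in total variation.

Finally, the contribution of $\widetilde W$ to $U$ has a density bounded by $C\tau^{-1/2}$, by the argument of Lemma 1(i). Regard $f$ as a function of the rescaled Gram matrix, extended by zero where it is undefined. Then the function $A\mapsto E[f(A+\widetilde W)]$ takes values in $[0,\,C|I|\tau^{-1/2}]$. Integrating it against the two laws proves (ii). □
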